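# Steering Guided Learning of Two-Layer Tanh Networks through Local Changes of the Mirror Map

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the descent guarantee of guided learning (GULF) cannot be strengthened to a generalization guarantee that holds across mirror maps. We study wide two-layer tanh networks with at least three outputs and nondegenerate unit inputs, trained with small steps and no weight decay from a shrunk last layer. Changing the mirror map inside an arbitrarily small ball steers training to within $\varepsilon$ of any odd continuous function that has the prescribed final training outputs. The training outputs stay within $\varepsilon$ of their original path, and every stage reduces the loss of every example.

## 1. Introduction

Johnson & Zhang (2020) proposed training a nonconvex model $f(\theta;x)$ in stages. Each stage takes a mirror descent step on the model outputs and then fits the model to the result, which is called the guide. The method, GULF, is specified by a convex function $h$ on the output space, the *mirror map*. One choice of $h$ gives self-distillation.

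Their descent theorem shows that a regularized loss decreases whenever $D_h\ge\beta D_{L_y}$ and the step size is at most $\beta$. They attribute the good test performance of the method to its small steps in function space, which are thought to confine the search to a restricted region.

We ask whether this explanation can become a theorem as general as the descent theorem. For a linear model the search is indeed restricted: if the stages are solved by gradient flow without regularization, the initial parameter and the final training outputs determine the final model, whatever $h$ is. For wide two-layer tanh networks, under the assumptions of Section 2.1, the opposite holds. Starting from a shrunk last layer, we construct a mirror map such that:

- It equals a given map, such as that of self-distillation, outside a ball of radius $\varepsilon$. It is the same for all examples and all stages.
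- For all small step sizes, the training outputs stay within $\varepsilon$ of their path under the given map, and all training losses decrease.
- The final network is within $\varepsilon$ of an arbitrary odd continuous function that has the right values on the training inputs.

Networks of this form are odd and continuous, so the class of targets cannot be enlarged. We also show that the phenomenon disappears for scalar outputs.

The construction has two parts. First, a fixed convex mirror map can make the training outputs run through almost any tiny loop while the losses decrease. Second, such loops leave a net displacement in parameter space, and the displacements can be composed to move each neuron separately. The second effect is a holonomy, as in the reorientation of a falling cat (Montgomery, 1993).

Later work on fitting output-space targets gives convergence guarantees (Lavington et al., 2023). Lie brackets have been used to determine what gradient training conserves when the data are arbitrary (Marcotte et al., 2023; Zhao et al., 2025). We know of no earlier description of what guided learning can reach on a fixed training set. Section 3 gives a fuller comparison.

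**Notation.** Smooth means $C^\infty$, and norms are Euclidean or Frobenius. The Bregman divergence is $D_h(u,v)=h(u)-h(v)-\nabla h(v)^\top(u-v)$. We write $M^+$ for the pseudoinverse and $\mathbf 1_i$ for the $i$-th standard basis vector of $\mathbb R^n$. For vector fields, $[X,Y]=DY[X]-DX[Y]$, and $X\varphi$ is the derivative of $\varphi$ along $X$.

## 2. Steering through the Mirror Map

We fix the setting, describe the construction, and then determine what it reaches. All proofs are in Appendix A.

### 2.1 Framework

**Model.** Let $\sigma=\tanh$ and
$$f(\theta;x)=\sum_{j=1}^N a_j\,\sigma(w_j^\top x),\qquad a_j\in\mathbb R^K,\quad w_j\in\mathbb R^d .$$
Write $\theta=(A,W)$ with $A\in\mathbb R^{K\times N}$. The training set is $\{(x_i,y_i)\}_{i=1}^n$, and $L_i(u)=L(u,y_i)$ is the loss of example $i$.

The feature matrix $\Phi(W)\in\mathbb R^{N\times n}$ has entries $\sigma(w_j^\top x_i)$. The training outputs are the columns $F_i$ of $F(\theta)=A\Phi(W)$. The Jacobian $J=DF$ is onto whenever $\Phi$ has rank $n$.

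**Assumption 2.1.** The inputs are unit vectors that span $\mathbb R^d$, where $d\ge3$. They satisfy $x_i\ne\pm x_k$ for $i\ne k$, and they are not all mutually orthogonal.

**Assumption 2.2.** $K\ge3$. Each $L_i$ is smooth and convex, $g_i:=\nabla L_i(0)\neq0$, and $e^\top\nabla^2L_i(0)\,e>0$ for some $e\perp g_i$.

**Training.** A mirror map is a smooth $h:\mathbb R^K\to\mathbb R$ whose Hessian is positive definite everywhere. We study GULF with one functional gradient step per stage and no regularizer. Stage $t$ defines guides $f_i^*$ by
$$\nabla h(f_i^*)=\nabla h(F_i(\theta_t))-\alpha\nabla L_i(F_i(\theta_t)).$$
The next parameter $\theta_{t+1}$ is the limit of gradient flow, started at $\theta_t$, on
$$Q_t(\theta)=\frac1n\sum_i D_h(F_i(\theta),f_i^*).$$
We fix a horizon $\tau>0$ and run $T=\lfloor\tau/\alpha\rfloor$ stages. The initial parameter is $(A_0/V,W_0)$. Dividing the last layer by $V$ is the parameter shrinking of Johnson & Zhang, used here with large $V$.

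**Reference path.** Fix a mirror map $h_0$, and suppose that
$$\tfrac{d}{ds}\nabla h_0(\bar f_i(s))=-\nabla L_i(\bar f_i(s)),\qquad \bar f_i(0)=0,$$
has a solution on $[0,\tau]$ for each $i$. This is the small-step path of the training outputs under $h_0$ when they start at zero and every guide is fitted exactly.

The following cases satisfy Assumption 2.2 and allow every $\tau$.

- **GULF1.** Here $h_0(u)=\frac12\|u\|^2$, with the cross-entropy or the one-hot squared loss and at least three classes.
- **GULF2 (self-distillation).** Here the loss is the cross-entropy with at least four classes. The mean logit plays no role, so we identify $\mathbb R^K$ isometrically with the space of logits that sum to zero. On it, $h_0$ is log-sum-exp and $D_{h_0}=D_{L_i}$.

### 2.2 Construction

**Small steps.** The *lift* of a curve $c(s)$ of training outputs is the solution of $\theta'=J^+(\theta)\,c'$. The *$h$-flow* is
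$$\theta'=J^+(\theta)\,\xi_h(F(\theta)),\qquad \xi_h(F)_i=-\nabla^2h(F_i)^{-1}\nabla L_i(F_i).\tag{1}$$
When we say that it exists on an interval, we include that $J$ is onto along it.

**Proposition 2.1.** *Suppose that the $h$-flow $\theta(s)$ from $\theta_0$ exists on $[0,\tau]$, and that $\nabla L_i(F_i(\theta_0))\ne0$ for all $i$. For all sufficiently small $\alpha$, the $T$ stages are well defined. Each fits its guides exactly and strictly reduces every $L_i$, and $\max_{t\le T}\|\theta_t-\theta(\alpha t)\|=O(\alpha)$.*

**Silent paths.** Let $U$ be an open ball around $0\in\mathbb R^K$ on which $\nabla L_i^\top g_i>0$ for all $i$. Let $e_{i1},\dots,e_{i,K-1}$ be an orthonormal basis of $g_i^\perp$. The functions $L_i(u)$ and $\zeta_{ia}(u)=e_{ia}^\top u$ are coordinates on $U$. The coordinate fields along the level sets of $L_i$ are
$$v_{ia}(u)=e_{ia}-\frac{\nabla L_i(u)^\top e_{ia}}{\nabla L_i(u)^\top g_i}\,g_i .$$
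On the open set $\mathcal U=\{\theta:\operatorname{rank}\Phi=n,\ F_i\in U\text{ for all }i\}$, define their lifts
$$Y_{ia}=J^+\big[v_{ia}(F_i)\mathbf 1_i^\top\big].$$

A *silent field* is a finite linear combination, with smooth coefficients on $\mathcal U$, of iterated brackets of the $Y_{ia}$ of length at least two. Silent fields are closed under brackets with one another and with the $Y_{ia}$. A *silent path* is a finite concatenation of integral curves of silent fields.

The fields $v_{ia}(F_i)\mathbf 1_i^\top$ commute, so silent fields lie in $\ker J$. Thus the training outputs are constant along a silent path. The next result says that the mirror map can insert any silent path at the start of training.

**Proposition 2.2.** *Let Assumption 2.2 hold, let a silent path lead from $\theta^0$ to $\theta^1$, and put $p_i=F_i(\theta^0)$. Suppose that the $h_0$-flow $\bar\theta$ from $\theta^1$ exists on $[0,\tau]$, and that its outputs $b_i(s)=F_i(\bar\theta(s))$ satisfy*
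$$p_k\notin b_i([0,\tau])\quad\text{for }k\ne i.\tag{2}$$
*For every $\varepsilon>0$ there is a mirror map $h$ with the following properties. It equals $h_0$ outside the $\varepsilon$-balls around the $p_i$, and $\sup\|\nabla h-\nabla h_0\|<\varepsilon$. The $h$-flow $\theta$ from $\theta^0$ exists on $[0,\tau]$, and*
$$\max_{i,s}\|F_i(\theta(s))-b_i(s)\|<\varepsilon,\qquad\|\theta(\tau)-\bar\theta(\tau)\|<\varepsilon .$$

**Moving the hidden layer.** At a zero last layer, silent paths can rearrange the hidden weights freely.

**Proposition 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let $N\ge2n$. For almost every $W_0$, the set of $W$ such that a silent path leads from $(0,W_0)$ to $(0,W)$ is dense in $(\mathbb R^d)^N$.*

**Moving the last layer.** Call $f^\circ:\mathbb S^{d-1}\to\mathbb R^K$ *admissible* if it is continuous and odd and $f^\circ(x_i)=\bar f_i(\tau)$ for all $i$. In a wide network, silent paths can also set the part of the last layer that the training inputs do not see.

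**Proposition 2.4.** *Let Assumptions 2.1 and 2.2 hold, let $f^\circ$ be admissible, and let $\varepsilon>0$. For every sufficiently large $N$ there are hidden weights $W^\sharp$ and a silent path starting at $(0,W^\sharp)$ with the following property. The $h_0$-flow from the end of this path exists on $[0,\tau]$ and ends at a network within $\varepsilon$ of $f^\circ$, uniformly on the sphere.*

### 2.3 Reachability Analysis

The four propositions combine to give the main result.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, let $f^\circ$ be admissible, and let $\varepsilon>0$. For every sufficiently large $N$, almost every $(A_0,W_0)$, and every sufficiently large $V$, there is a mirror map $h$ such that:*

*(a) $h(u)=h_0(u)$ for $\|u\|\ge\varepsilon$, and $\sup_u\|\nabla h(u)-\nabla h_0(u)\|<\varepsilon$.*

*Moreover, for every sufficiently small $\alpha$, unregularized GULF with mirror map $h$, started at $(A_0/V,W_0)$, satisfies:*

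*(b) each stage fits its guides exactly and strictly reduces the loss of every training example;*

*(c) $\|f(\theta_t;x_i)-\bar f_i(\alpha t)\|<\varepsilon$ for all $i$ and all $t\le T$;*

*(d) $\sup_{\|x\|=1}\|f(\theta_T;x)-f^\circ(x)\|<\varepsilon$.*

If $\nabla^2h_0\succeq\beta_0\nabla^2L_i$ for some $\beta_0>0$, as for GULF1 and GULF2, then $D_h\ge\beta D_{L_i}$ for some $\beta>0$. Indeed, $\nabla^2h$ is positive definite on the compact set where $h$ was changed. Thus $h$ meets the mirror map condition of the descent theorem.

To interpret (d) for classification, suppose that inputs come from an atomless distribution on an open hemisphere. Take any measurable classifier. Its decision regions contain compact sets that avoid the training inputs and have total probability above $1-\varepsilon$. By Tietze extension and odd symmetrization, some admissible $f^\circ$ reproduces the classifier on these sets with margin one. For noiseless labels, the test error can therefore be made smaller than $\varepsilon$ or larger than $1-\varepsilon$. The two runs share their data and initialization, and their training outputs differ by less than $2\varepsilon$ at every stage.

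At the explicit width $2n$, the mirror map can already imitate a pre-training of the hidden layer.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, and let $N\ge2n$. The following holds for almost every $(A_0,W_0)$. Let $W^\sharp$ be any hidden weights such that the $h_0$-flow $\theta^\sharp$ from $(0,W^\sharp)$ exists on $[0,\tau]$, and let $\varepsilon>0$. For every sufficiently large $V$ there is a mirror map satisfying (a) such that, for every sufficiently small $\alpha$, the run from $(A_0/V,W_0)$ satisfies (b), (c) and $\|\theta_T-\theta^\sharp(\tau)\|<\varepsilon$.*

The search is restricted if the path of the training outputs is *short*. Let $\phi(W;x)=(\sigma(w_j^\top x))_{j\le N}$.

**Proposition 2.5.** *Let $K\ge1$, let the inputs be unit vectors, and fix $c_0>0$. Consider any $h$-flow starting at $(A,W_0)$, where $\|A\|\le N^{-5/2}$ and the smallest singular value of $\Phi(W_0)$ is at least $c_0\sqrt N$. Suppose that $F(\theta(s))$, $s\in[0,\tau]$, has length at most $\ell$, where $1\le\ell\le N^{2/3}$. For large $N$,*
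$$\sup_{\|x\|=1}\big\|f(\theta(\tau);x)-F(\theta(\tau))\,\Phi(W_0)^+\phi(W_0;x)\big\|=O(\ell^3/N^2),$$
*with constants depending only on $n$ and $c_0$.*

The subtracted function is the minimum-norm interpolant on the initial features. Under Assumption 2.1, the singular value condition holds for some $c_0$ with probability tending to one for standard Gaussian hidden weights.

For $K=1$, each output solves a scalar autonomous equation and is monotone. Its length is then fixed by its endpoints, whatever $h$ is. Hence Theorem 2.1 has no analogue for scalar outputs.

## 3. Discussion

**What a generalization analysis must use.** Small steps, exact fitting, descent on every example, and closeness to the self-distillation path do not together control the test error. The mirror map can be good enough to produce a nearly perfect classifier or bad enough to produce a nearly always wrong one. An analysis must use finer information, such as the Hessian of $h$, the length of the output path, or the regularizer.

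**Role of the inputs.** Some conditions on the inputs are necessary. Gradient training never changes the component of $w_j$ orthogonal to all inputs. For orthonormal inputs, differentiation shows that each neuron conserves $\|a_j\|^2-\sum_i\sinh^2(w_j^\top x_i)$, so Theorem 2.2 fails.

**Finite stages and weight decay.** Fix $h$ and $\alpha$ as in Theorem 2.1. The proof of Proposition 2.1 shows that each stage converges locally uniformly in its starting point. The strict inequalities in (b)–(d) therefore survive if each stage uses sufficiently many full-batch gradient steps with a sufficiently small learning rate and weight decay. A weight decay fixed in advance is not covered.

**Limitations.** The map $h$ depends on the target, the data and the initialization, and its Hessian is not close to that of $h_0$. We give no bounds on $V$, on $\alpha$, or on the width in Theorem 2.1. The results do not say that unmodified GULF1 or GULF2 generalizes badly. Deeper networks and the case $K=2$ remain open.

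**Relation to other work.** The closest reachability result is that of Zhao et al. (2025). They show that the invariant manifolds of generic two-layer networks all come from symmetries. Like the conservation laws of Marcotte et al. (2023), their result uses gradients at all inputs and in both time directions. Here the inputs are fixed, no training loss may increase, and the whole motion must come from one convex function on $\mathbb R^K$.

Liu et al. (2021) and Andersson et al. (2023) steer training by changing the labels over time. Welper (2020) obtains universality of gradient descent by redesigning the network. Mirror maps on the *parameter* space are known to select among interpolants, even for linear models (Gunasekar et al., 2018). An output-space mirror map has no such effect on a linear model, since then $J$ is constant in (1).

Building pathological mirror maps by convex interpolation is an idea of Bolte & Pauwels (2022), who used it to obtain nonconvergence. Our smoothing step is standard (cf. Ghomi, 2002). Separating identically driven systems by their frequencies is familiar from ensemble control (Li & Khaneja, 2006).

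## 4. Conclusion

For wide two-layer tanh networks with at least three outputs, nondegenerate inputs and a shrunk last layer, small-step unregularized guided learning can approximate every admissible function. A local change of the mirror map suffices, and it barely changes the training outputs. In this setting, a restriction on the learned function cannot follow from guiding alone and must depend on the particular guide.

## A. Proofs

We use three classical results.

- **Orbit theorem** (Sussmann, 1973). The set reached from a point by the flows of a family of smooth fields, in both time directions, is an immersed submanifold. Its tangent spaces are spanned by the pushforwards of the fields under compositions of these flows.
- **Approximation theorem** (Sussmann & Liu, 1991; Liu, 1997). Let $Z_m$ be finitely many iterated brackets of smooth fields $Y_a$. Every solution of $\theta'=\sum_m\tilde u_m(s)Z_m(\theta)$ on $[0,1]$ with smooth $\tilde u_m$ is a uniform limit of solutions of $\theta'=\sum_au_a(s)Y_a(\theta)$ with the same initial point.
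- **Kronecker's theorem.** A linear flow on a torus with rationally independent frequencies has dense orbits.

Solutions depend continuously on the controls in $L^1$. In the approximation theorem we may therefore allow piecewise continuous $\tilde u_m$, and take the $u_a$ smooth with compact support in $(0,1)$.

### A.1 Proof of Proposition 2.1

Take a compact neighborhood of the flow path on which $J$ is onto, and let $\theta_t$ lie in a smaller neighborhood. All constants below are uniform there. By the inverse function theorem, the guides exist for small $\alpha$, and
$$f^*=F(\theta_t)+\alpha\,\xi_h(F(\theta_t))+O(\alpha^2).$$

The gradient $\nabla Q_t$ is $\frac1nJ^\top$ applied to the matrix with columns $\nabla h(F_i)-\nabla h(f_i^*)$. On bounded sets, $\nabla^2h$ lies between two positive multiples of the identity. Hence $\|\nabla Q_t\|^2\ge\kappa Q_t$ on the larger neighborhood, for some $\kappa>0$.

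Along the gradient flow, $\sqrt{Q_t}$ thus decreases at a rate of at least $\sqrt\kappa/2$ times the speed. The flow has length $O(\sqrt{Q_t(\theta_t)})=O(\alpha)$. It stays in the neighborhood and converges exponentially to a point with $F=f^*$.

Its velocity always lies in the range of $J^\top$ at the current point. So the component of $\theta_{t+1}-\theta_t$ in $\ker J(\theta_t)$ is $O(\alpha^2)$. Also $J(\theta_t)(\theta_{t+1}-\theta_t)=\alpha\xi_h+O(\alpha^2)$. Therefore
$$\theta_{t+1}=\theta_t+\alpha J^+(\theta_t)\,\xi_h(F(\theta_t))+O(\alpha^2).$$
The discrete Grönwall inequality gives the $O(\alpha)$ bound and keeps the iterates in the smaller neighborhood.

Zeros of $\nabla L_i$ are equilibria of the equation for $F_i$, so the flow never meets them. Each stage changes $L_i$ by $-\alpha\nabla L_i^\top(\nabla^2h)^{-1}\nabla L_i+O(\alpha^2)$, which is negative for small $\alpha$. ∎

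### A.2 Proof of Proposition 2.2

**Lemma A.1.** *Let $\tilde h$ be smooth near a compact set $E\subset\mathbb R^K$. Suppose that $\nabla^2\tilde h\succ0$ on $E$ and that $D_{\tilde h}(u,z)>0$ for distinct $u,z\in E$. Then some mirror map equals $\tilde h$ near $E$.*

*Proof.* There are a compact neighborhood $E'$ of $E$ and $\kappa>0$ such that $D_{\tilde h}(u,z)\ge\kappa\|u-z\|^2$ on $E'\times E'$. This follows from the Hessian condition for close pairs and from compactness for the others. The function
$$\hat h(u)=\max_{z\in E'}\big[\tilde h(z)+\nabla\tilde h(z)^\top(u-z)+\kappa\|u-z\|^2\big]$$
is $2\kappa$-strongly convex and equals $\tilde h$ on $E'$.

Its mollifications $\hat h_r$ are smooth and $2\kappa$-strongly convex. As $r\to0$, they converge to $\hat h$ in $C^2$ on compact subsets of the interior of $E'$. Let $\chi$ be a cutoff supported in that interior and equal to one near $E$. For small $r$, the function $\hat h_r+\chi(\hat h-\hat h_r)$ has the required properties. ∎

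By (2), for small $r_0$ the closed balls $B_i$ of radius $r_0$ around the $p_i$ are disjoint, and $B_k$ misses $b_i([0,\tau])$ for $k\ne i$. Fix such an $r_0$.

**Lemma A.2.** *There are $0<\eta<s_2<\tau$ with the following property. Let $0<s_0\le\eta$, and let $c_i:[0,\tau]\to\mathbb R^K$ be smooth curves such that*
$$(L_i\circ c_i)'<0,\qquad\|c_i-p_i\|\le\eta\ \text{ on }[0,s_0],\qquad c_i=b_i\ \text{ on }[s_0,\tau].$$
*Then $b_i$ and $c_i$ lie in $B_i$ on $[0,s_2]$. Moreover, there are a mirror map $h$, equal to $h_0$ outside $\bigcup_iB_i$, and a smooth function $\mu>0$ such that*
$$\tfrac d{ds}\nabla h(c_i)=-\mu\,\nabla L_i(c_i)\ \text{ for all }i,\qquad\mu=1\text{ on }[s_2,\tau],\qquad\int_0^{s_2}\mu=s_2 .$$

*Proof.* We drop the index $i$ and choose all constants to work for every $i$. Put
$$\Psi(s,r)=\nabla L(c(r))^\top(c(s)-c(r)).$$

*Constants.* Since $(L\circ b)'<0$, we can choose $s_3\in(0,\tau)$ so that $b([0,s_3])$ lies in the interior of $B$ and $\nabla L(b(r))^\top b'(r')<0$ for all $r,r'\le s_3$. Then
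$$\nabla L(b(r))^\top(b(s)-b(r))>0\quad\text{for }0\le s<r\le s_3 .$$
Let $s_2<s_3$ be small, as specified below, and put $s_1=s_2/2$. Choose $\eta<\min(s_1,r_0)$ so that $\nabla L(b(r))^\top(u-b(r))>0$ whenever $\|u-p\|\le\eta$ and $r\in[s_1,s_3]$. For every allowed curve $c$,
$$\Psi(s,r)>0\quad\text{if }s<r\text{ and }r\in[s_1,s_3].\tag{3}$$
Also $|\Psi|\le M$ on $[0,s_3]^2$, where $M$ depends only on $L$ and $B$.

*The function $\mu$.* We have $\Psi(s,s)=0$ and $\partial_r\Psi(s,r)|_{r=s}=-(L\circ c)'(s)>0$. So there are $\kappa,\Delta>0$ with $\Psi(s,r)\ge\kappa(r-s)$ for $0\le r-s\le\Delta$. Choose $\Lambda$ so large that
$$\kappa\int_0^\Delta xe^{-\Lambda x}\,dx>Me^{-\Lambda\Delta}/\Lambda.\tag{4}$$
Set $\mu(r)=e^{-\Lambda r}$ on $[0,s_1]$. Extend it smoothly and positively so that $\int_0^{s_2}\mu=s_2$ and $\mu=1$ on $[s_2',\tau]$ for some $s_2'\in(s_1,s_2)$.

*Values and gradients.* At $c(s)$, prescribe a value $H(s)$ and a gradient $q(s)$ by
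$$q'=-\mu\nabla L(c),\qquad H'=q^\top c',$$
matching $h_0$ and $\nabla h_0$ at $s=\tau$. They then match $h_0$ and $\nabla h_0$ on all of $[s_2',\tau]$. On $\partial B$, prescribe the values and gradients of $h_0$. We check that the Bregman divergence computed from these data is positive for distinct points of $E=c([0,\tau])\cup\partial B$.

Differentiation in $t$ gives
$$H(s)-H(t)-q(t)^\top(c(s)-c(t))=\int_s^t\mu(r)\Psi(s,r)\,dr.\tag{5}$$
If $t<s$, convexity gives $\Psi(s,r)\le L(c(s))-L(c(r))<0$ for $r<s$, so (5) is positive. If $s<t\le s_3$, split the integral at $s_1$. A nontrivial part below $s_1$ is positive by (4), and a nontrivial part above $s_1$ is positive by (3).

Pairs in $c([s_2,\tau])\cup\partial B$ carry the data of $h_0$, which is strictly convex.

It remains to pair $c(s)$, for $s\le s_2$, with a point $z$ of the compact set $b([s_3,\tau])\cup\partial B$. This set does not contain $p$, so $D_{h_0}(p,z)$ and $D_{h_0}(z,p)$ have a positive lower bound on it. From $\int_0^{s_2}\mu=s_2$, from $\eta<s_2$, and from (5) with $t=s_2$, we get
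$$(c(s),H(s),q(s))=(p,h_0(p),\nabla h_0(p))+O(s_2),$$
with a constant independent of $c$ and $\mu$. Both divergences are therefore positive if $s_2$ was chosen small enough.

*A local extension.* Extend the data slightly to the left of $s=0$. Near the curve, define $\varsigma(u)=(L\circ c)^{-1}(L(u))$ and $\nu(u)=u-c(\varsigma(u))$, and put
$$h_1(u)=H(\varsigma)+q(\varsigma)^\top\nu+M'\|\nu\|^2 .$$
For every $M'$, this function has value $H$ and gradient $q$ on the curve. Hence $c'^\top\nabla^2h_1\,c'=c'^\top q'>0$ there. The last term contributes $2M'(D\nu)^\top D\nu$ to the Hessian on the curve, and the kernel of this matrix is $\mathbb Rc'$. By compactness, $\nabla^2h_1\succ0$ on the curve for large $M'$.

Let $\tilde h=\chi(\varsigma)h_1+(1-\chi(\varsigma))h_0$, where $\chi$ falls from one to zero strictly inside $(s_2',s_2)$. On that part of the curve, $h_1-h_0$ vanishes to first order, so $\nabla^2\tilde h$ is a convex combination of positive definite matrices. Near $\partial B$, put $\tilde h=h_0$.

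Lemma A.1 now gives a mirror map that equals $\tilde h$ near $E$. Use it inside $B_i$, for each $i$, and use $h_0$ elsewhere. The pieces agree near $\partial B_i$, and $c_i$ meets no other ball. ∎

**Proof of the proposition.** Apply the approximation theorem to the silent path. Along the approximating path, each $L_i$ is constant and $\zeta_{ia}(F_i)$ changes by $\int_0^su_{ia}$. These changes are uniformly small, because $F$ is constant on the silent path.

Append a short segment that returns all $\zeta_{ia}$ to their initial values, and rescale time. We obtain smooth functions $l_i:[0,1]\to\mathbb R^{K-1}$ with compact support in $(0,1)$. They describe an output loop with coordinates $(L_i(p_i),\,\zeta_i(p_i)+l_i(s))$. The $l_i$ can be made arbitrarily small, and the lift of the loop from $\theta^0$ ends arbitrarily close to $\theta^1$.

For $s\le s_0$, let $c_i(s)$ have coordinates
$$\big(L_i(b_i(s)),\ \zeta_i(b_i(s))+l_i(s/s_0)\big),$$
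and let $c_i=b_i$ afterwards. Then $c_i(0)=p_i$. For a small loop and small $s_0$, these curves satisfy the hypotheses of Lemma A.2.

As $s_0\to0$, the initial piece, rescaled to $[0,1]$, converges in $C^1$ to the loop. So the lift of $c$ is close to $\theta^1$ at time $s_0$. It then follows the $h_0$-flow, and by continuous dependence it ends within $\varepsilon$ of $\bar\theta(\tau)$.

Take $h$ from Lemma A.2. Lifting commutes with reparametrization, so the time change $s\mapsto\int_0^s\mu$ turns the lift of $c$ into the $h$-flow from $\theta^0$. Its outputs equal $b_i$ after time $s_2$, and before that they are within $2r_0$ of $b_i$.

Finally, let $u\in B_i$, let $e$ be a unit vector, and let $z$ be the point where the ray from $u$ in direction $e$ leaves $B_i$. By convexity,
$$e^\top\nabla h(u)\le e^\top\nabla h(z)=e^\top\nabla h_0(z)\le e^\top\nabla h_0(u)+O(r_0).$$
Thus $\sup\|\nabla h-\nabla h_0\|=O(r_0)$. Taking $r_0$ small at the outset completes the proof. ∎

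### A.3 Proof of Proposition 2.3

For one neuron, write $z_i=w^\top x_i$ and define
$$\omega_{ik}(w)=\sigma(z_i)\sigma'(z_k)\,x_k-\sigma(z_k)\sigma'(z_i)\,x_i .$$
Let $\Omega_{ik}(W)=(\omega_{ik}(w_j))_{j\le N}$. These fields are analytic and bounded, so their flows exist for all time.

For use in Section A.4, we give the hidden layer a relative learning rate $\delta\in[0,1]$. For $C\in\mathbb R^{K\times n}$, put
$$X_C^\delta=\big(C\Phi^\top,\ \delta\,\nabla_W\langle C,F\rangle\big),\qquad\Theta^\delta C=JX_C^\delta .$$
When $\Phi$ has rank $n$, the operator $\Theta^\delta$ is positive definite for all $\delta\ge0$. Define $Y^\delta_{ia}$, silent fields and the flow (1) as before, with $J^+\xi$ replaced by $X^\delta_{(\Theta^\delta)^{-1}\xi}$. We call this the $\delta$-system. The original system is the case $\delta=1$. Let $\Gamma=\Phi^\top\Phi$.

**Lemma A.3.** *Given smooth functions $u_{ik}:\mathcal U\to\mathbb R^K$, define for $\delta>0$ the silent field*
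$$S^\delta_{lm}=\frac1\delta\sum_{i\ne k}\Gamma_{li}\Gamma_{mk}\sum_{a,b}(e_{ia}^\top u_{ik})(e_{kb}^\top u_{ik})\,[Y^\delta_{ia},Y^\delta_{kb}].$$
*It extends smoothly to $\mathcal U\times[0,1]$. Suppose that at some point each $u_{ik}$ is a unit vector orthogonal to $\nabla L_i(F_i)$ and $\nabla L_k(F_k)$. If $\delta=0$ or $A=0$, then at that point*
$$S^\delta_{lm}=\big(-A(\Omega_{lm}\Phi)\Phi^+,\ \Omega_{lm}\big).\tag{6}$$

*Proof.* Let $\Pi^\delta$ be the projection onto $\ker J$ along the span of the $X_C^\delta$. It is smooth on $\mathcal U\times[0,1]$. Suppose that $Y_{ia}^\delta=X_C^\delta$ and $Y_{kb}^\delta=X_{C'}^\delta$ at a given point. Derivatives of the coefficient matrices contribute to $[Y^\delta_{ia},Y^\delta_{kb}]$ only vectors in that span. The bracket lies in $\ker J$, so it equals $\Pi^\delta[X_C^\delta,X_{C'}^\delta]$, computed with $C$ and $C'$ held constant.

Put $\psi_C(w)=\sum_iC_i\,\sigma(w^\top x_i)\in\mathbb R^K$. On a neuron $(a,w)$, the field $X_C^\delta$ is $(\psi_C,\ \delta\,D\psi_C^\top a)$. Therefore, on this neuron,
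$$\tfrac1\delta[X_C^\delta,X_{C'}^\delta]=\Big((D\psi_{C'}D\psi_C^\top-D\psi_CD\psi_{C'}^\top)a,\ \ D\psi_{C'}^\top\psi_C-D\psi_C^\top\psi_{C'}+\delta\,\mathcal Q(a,w)\Big),$$
where $\mathcal Q$ is smooth and homogeneous of degree two in $a$. This proves the smooth extension.

If $\delta=0$ or $A=0$, then $\Theta^\delta C=C\Gamma$ and the term $\delta\mathcal Q$ vanishes. For $u=u_{ik}$, orthogonality to $\nabla L_i(F_i)$ gives $\sum_a(e_{ia}^\top u)v_{ia}(F_i)=u$, and likewise for $k$. By bilinearity, the inner sum corresponds to $C=u\mathbf 1_i^\top\Gamma^{-1}$ and $C'=u\mathbf 1_k^\top\Gamma^{-1}$.

For these matrices, $D\psi_{C'}D\psi_C^\top$ is a multiple of $uu^\top$. It is symmetric, so the first component vanishes. The second component is
$$\sum_{i',k'}(\Gamma^{-1})_{ii'}(\Gamma^{-1})_{kk'}\,\omega_{i'k'} .$$
This expression is zero for $i=k$, so summing it against $\Gamma_{li}\Gamma_{mk}$ over $i\neq k$ gives $\omega_{lm}$. Finally, $\Pi^\delta(0,\Omega_{lm})$ is the right side of (6). ∎

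Since $K\ge3$, we may take each $u_{ik}$ to be a constant unit vector orthogonal to $g_i$ and $g_k$. Thus, if $W(s)$ is an integral curve of $\pm\Omega_{lm}$ along which $\Phi$ has rank $n$, then $(0,W(s))$ is a silent path.

**Lemma A.4.** *Fix $i\ne k$. Every $w$ with $(z_i,z_k)\neq0$ lies on a periodic orbit of $\omega_{ik}$, along which $z_i$ is not constant. For almost every $W$, the trajectory of $\Omega_{ik}$ is dense in the product of the $N$ periodic orbits.*

*Proof.* The flow preserves the component of $w$ orthogonal to $x_i$ and $x_k$. Put $G=x_i^\top x_k\in(-1,1)$, $z_\pm=z_i\pm z_k$, and $\rho(z)=\sigma(z)/\sigma'(z)=\frac12\sinh2z$. Up to the positive factor $\sigma'(z_i)\sigma'(z_k)$, the equations of motion are
$$z_+'=(1+G)\cosh z_+\sinh z_-,\qquad z_-'=-(1-G)\sinh z_+\cosh z_- .$$
They conserve
$$\mathcal E=(1-G)\log\cosh z_++(1+G)\log\cosh z_- .$$

Each positive level set of $\mathcal E$ is a closed convex curve around the origin with no equilibrium, so it is a periodic orbit. The period is a return time to a transversal ray, hence analytic in $\mathcal E>0$. It tends to infinity with $\mathcal E$, because the speed is bounded and the curves grow without bound.

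The frequency is therefore a nonconstant analytic function on the connected set $\{(z_i,z_k)\ne0\}$. Each nontrivial integer relation among the frequencies of $w_1,\dots,w_N$ holds only on a null set. Kronecker's theorem completes the proof. ∎

Relabel the inputs so that $G=x_1^\top x_2\neq0$.

**Lemma A.5.** *Any two points of $O=\{w:(z_1,z_2)\ne0\}$ are joined by finitely many integral curves of the fields $\pm\omega_{ik}$.*

*Proof.* Let $x_3$ denote any input outside the span of $x_1$ and $x_2$. At points of $O$, the fields $\omega_{12},\omega_{13},\omega_{23}$ span the plane
$$\Big\{\sum_{l=1}^3\xi_lx_l:\ \sum_{l=1}^3\xi_l\,\rho(z_l)=0\Big\}.\tag{7}$$
Their orbit $\Sigma$ through a point of $O$ lies in a translate of $\operatorname{span}(x_1,x_2,x_3)$, so it has dimension two or three. Suppose that it has dimension two. Then (7) is its tangent plane at points of $O$.

Write $x_3=\kappa_1x_1+\kappa_2x_2+x_\perp$ with $x_\perp\perp x_1,x_2$, and put $z_\perp=w^\top x_\perp$. The plane (7) contains vectors $\Xi$ with $\xi_3=1$, and for them $dz_\perp(\Xi)=\|x_\perp\|^2$. So after moving within $\Sigma\cap O$ we may assume $z_\perp\ne0$.

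Take $\mathcal E$ and $z_\pm$ for the pair $(1,2)$. Differentiation gives
$$d\mathcal E(x_l)=\frac{2(1-G^2)\rho(z_l)}{\cosh z_+\cosh z_-}\quad(l=1,2),\qquad d\mathcal E(x_\perp)=0 .$$
Hence, for every $\Xi$ in (7) with $\xi_3=1$,
$$d\mathcal E(\Xi)=2(1-G^2)\,\frac{\kappa_1\rho(z_1)+\kappa_2\rho(z_2)-\rho(\kappa_1z_1+\kappa_2z_2+z_\perp)}{\cosh z_+\cosh z_-}.$$
The flow of $\omega_{12}$ preserves $\Sigma$, $\mathcal E$ and $z_\perp$. It carries $\Xi$ to tangent vectors with the same $\xi_3$ and the same $d\mathcal E$. So the displayed ratio is constant on the periodic orbit.

This orbit is symmetric under a sign change of either $z_+$ or $z_-$. Add the values of the ratio at $(z_1,z_2)$ and at $(-z_1,-z_2)$. Since $\rho(z_\perp+y)+\rho(z_\perp-y)=\sinh2z_\perp\cosh2y$ and $z_\perp\neq0$, we obtain on the orbit
$$\cosh(\kappa_+z_++\kappa_-z_-)=\text{const}\cdot\cosh z_+\cosh z_-,\qquad\kappa_\pm=\kappa_1\pm\kappa_2 .$$
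Changing the sign of $z_-$ shows that $\kappa_+\kappa_-=0$.

Suppose $\kappa_-=0$. Eliminating $z_-$ by the conservation of $\mathcal E$ gives
$$\cosh(\kappa_+z)=\text{const}\cdot(\cosh z)^r,\qquad r=\frac{2G}{1+G},$$
for $z$ in an interval, and hence for all real $z$ by analyticity. Expansion at zero gives $\kappa_+^2=r$, and growth at infinity gives $|\kappa_+|=r$. So $r\in\{0,1\}$ and $G\in\{0,1\}$, a contradiction. The case $\kappa_+=0$ is the same with $-G$ in place of $G$.

Thus $\Sigma$ has dimension three. The inputs span $\mathbb R^d$ and $d\ge3$, so varying $x_3$ shows that the orbit of the whole family through any point of $O$ is open. Since $O$ is connected, it lies in one orbit. ∎

**Proof of the proposition.** The functions $w\mapsto\sigma(w^\top x_i)$ are linearly independent. To see this, restrict them to a line through the origin on which the $|w^\top x_i|$ are distinct and nonzero. All odd Taylor coefficients of $\tanh$ are nonzero, so a linear relation gives a nonsingular Vandermonde system.

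The determinant of the feature matrix of $n$ neurons is therefore a nonzero analytic function. Its zero set is covered by countably many smooth hypersurfaces. If $\operatorname{rank}\Phi<n$, this determinant vanishes for two disjoint groups of $n$ neurons. So $\{\operatorname{rank}\Phi<n\}$ is covered by countably many submanifolds of codimension two, and the trajectories of $\Omega_{ik}$ that meet it fill a null set.

Call $W$ *good* if, for every pair $i\ne k$, its $\Omega_{ik}$-trajectory avoids that set and has the density property of Lemma A.4. Almost every $W$ is good.

A *plan* is a finite list of pairs $(i_m,k_m)$ together with rational times $t_{jm}$. Starting from $W^{(0)}=W_0$, let $W^{(m)}$ be obtained from $W^{(m-1)}$ by moving each neuron $j$ along $\omega_{i_mk_m}$ for its own time $t_{jm}$. There are countably many plans, and each map $W_0\mapsto W^{(m)}$ is a diffeomorphism. So for almost every $W_0$, all configurations of all plans are good.

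Let $\mathcal R$ be the set in the proposition, and suppose $W^{(m-1)}\in\overline{\mathcal R}$. Its $\Omega_{i_mk_m}$-trajectory stays in the open full-rank set, so by continuous dependence the trajectory lies in $\overline{\mathcal R}$. So does its closure, which contains $W^{(m)}$. By induction, the endpoints of all plans lie in $\overline{\mathcal R}$. These endpoints are dense by Lemma A.5, because a plan can move one neuron at a time. ∎

### A.4 Proof of Proposition 2.4

**A target network.** Differentiating $\sigma(sw^\top x)$ in $s$ at zero shows that the closed span of the neurons contains every odd power of $w^\top x$. It therefore contains all odd polynomials, and so all odd continuous functions on the sphere.

Fix $n$ auxiliary neurons with an invertible feature matrix. Approximate $f^\circ$ within $\varepsilon'$ by a network, and append the auxiliary neurons with zero output weights. Perturb all hidden weights slightly so that the density property of Lemma A.4 holds for $\Omega:=\Omega_{12}$. Then correct the values at the training inputs using the auxiliary neurons. This changes the function by $O(\varepsilon')$ uniformly.

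For small $\varepsilon'$ we obtain a network $(A^\circ,W^\circ)$, of some width $N^\circ$, that is within $\varepsilon/2$ of $f^\circ$. It satisfies $\operatorname{rank}\Phi(W^\circ)=n$ and $A^\circ\Phi(W^\circ)=\bar F(\tau)$, where $\bar F$ has columns $\bar f_i$. Put
$$A_\perp=A^\circ-\bar F(\tau)\Phi(W^\circ)^+,\qquad\text{so that}\quad A_\perp\Phi(W^\circ)=0 .$$
We first work in the $\delta$-system of width $N^\circ$.

**Brackets that translate the last layer.** Fix $i$ and a unit vector $e\perp g_i$ with $e^\top\nabla^2L_i(0)e>0$. By Assumption 2.2, such vectors span $g_i^\perp$. Let $\gamma(s)$ be the integral curve of $\sum_a(e_{ia}^\top e)v_{ia}$ through zero, and let $Y^\delta=\sum_a(e_{ia}^\top e)Y_{ia}^\delta$. Then
$$e^\top\gamma(s)=s,\qquad\gamma'(0)=e,\qquad\gamma''(0)=-\frac{e^\top\nabla^2L_i(0)e}{\|g_i\|^2}\,g_i\neq0 .$$
Let $\mathcal M\subset\mathcal U$ be the submanifold on which $F=\gamma(s)\mathbf 1_i^\top$ for some small $|s|$.

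We choose the functions in Lemma A.3 so that its orthogonality hypothesis holds on all of $\mathcal M$. For pairs not involving $i$, constants suffice. For a pair $\{i,k\}$, we need a smooth unit vector orthogonal to $\nabla L_i(\gamma(s))$ and $g_k$.

- If $g_k$ is not parallel to $g_i$, these two vectors remain independent for small $s$. A smooth choice exists because $K\ge3$.
- If $g_k$ is parallel to $g_i$, choose the unit vector orthogonal to $g_i$ and to $(\nabla L_i(\gamma(s))-g_i)/s$. This quotient is smooth, and its value $\nabla^2L_i(0)e$ at $s=0$ is independent of $g_i$. So a smooth choice again exists.

Extend these choices to $\mathcal U$ using $s=e^\top F_i$ and a cutoff, and let $S^\delta=S_{12}^\delta$.

The fields $Y^0$ and $S^0$ are tangent to $\mathcal M$, so their brackets on $\mathcal M$ depend only on their restrictions. These restrictions are
$$Y^0=(\gamma'(s)\,\pi_{i0},\ 0),\qquad S^0=(-A(\Omega\Phi)\Phi^+,\ \Omega),$$
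where $\pi_{i0}(W)=\mathbf 1_i^\top\Phi^+$. Define row vectors
$$\pi_{i,m+1}=\Omega\pi_{im}+\pi_{im}(\Omega\Phi)\Phi^+ .\tag{8}$$
We have $\pi_{i0}\Phi=\mathbf 1_i^\top$ and $\pi_{i,m+1}\Phi=\Omega(\pi_{im}\Phi)$, so $\pi_{im}\Phi=0$ for $m\ge1$.

The function $s$ has derivative zero along $S^0$ and derivative one along $Y^0$. Write $\operatorname{ad}_SY=[S,Y]$. Direct differentiation and induction give, on $\mathcal M$ and for $m\ge1$,
$$\operatorname{ad}_{S^0}^mY^0=(\gamma'(s)\,\pi_{im},\ 0),\qquad[Y^0,\operatorname{ad}_{S^0}^mY^0]=(\gamma''(s)\,\pi_{im},\ 0).\tag{9}$$
As $e$ varies, the vectors $\gamma'(0)$ and $\gamma''(0)$ span $\mathbb R^K$. The rows $\pi_{im}$ do not depend on $e$.

**These brackets span all unseen directions.** Suppose that $\lambda\in\mathbb R^{N^\circ}$ satisfies $\pi_{im}(W^\circ)\lambda=0$ for all $i$ and all $m\ge0$. By (8) and $\Phi^\top=\Gamma\Phi^+$, each row of $\Omega^m\Phi^\top$ is a combination of the rows $\pi_{im'}$ with smooth coefficients. So along the $\Omega$-trajectory from $W^\circ$, all derivatives of the analytic function
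$$t\mapsto\sum_j\lambda_j\,\sigma(w_j(t)^\top x_1)$$
vanish at $t=0$, and the function is identically zero.

By density, the sum vanishes on the whole product of periodic orbits. Varying one neuron at a time gives $\lambda=0$. Hence the rows $\pi_{im}(W^\circ)$ with $m\geq0$ span all row vectors. Since $\pi_{i0}\Phi=\mathbf 1_i^\top$, those with $m\ge1$ span $\{\pi:\pi\Phi(W^\circ)=0\}$.

By (9), some finite combination of these brackets, with constant coefficients, equals $(A_\perp,0)$ at every point $(A,W^\circ)$ with $F=0$. Form the same combination from the fields $Y^\delta$ and $S^\delta$, and call it $Z^\delta$. It is silent for $\delta>0$ and smooth down to $\delta=0$.

At $\delta=0$, its integral curve from $(0,W^\circ)$ is $(tA_\perp,W^\circ)$. From the point at $t=1$, the $h_0$-flow of the $0$-system is
$$\big(A_\perp+\bar F(s)\Phi(W^\circ)^+,\ W^\circ\big),$$
which ends at $(A^\circ,W^\circ)$. By continuous dependence, for small $\delta>0$ both flows exist and the final network is within $\varepsilon$ of $f^\circ$.

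**Replicating neurons.** Choose an integer $r$ so that $\delta=r^{-2}$ is this small, and let $N\ge rN^\circ$. Embed the network in width $N$ by replacing each neuron $(a_j,w_j)$ with $r$ copies of $(a_j/r,w_j)$ and setting the remaining neurons to $(0,0)$. This linear embedding preserves the function and the rank of $\Phi$.

The fields $X_C^1$ of the wide network are tangent to the image. In the coordinates $(A,W)$ of the narrow network, they equal
$$\big(rC\Phi^\top,\ r^{-1}\nabla_W\langle C,F\rangle\big)=rX_C^\delta .$$
So the fields $Y_{ia}$, their brackets and the $h_0$-flow of the wide network restrict to those of the $\delta$-system. Smooth coefficients extend from the image, which meets $\mathcal U$ in a closed submanifold. The path constructed above is therefore silent in the wide network. Take $W^\sharp$ to be the image of $W^\circ$. ∎

### A.5 Proofs of Theorems 2.1 and 2.2

For Theorem 2.1, take $N\ge2n$ large enough for Proposition 2.4 with accuracy $\varepsilon/4$. By continuous dependence, the same sequence of flows achieves accuracy $\varepsilon/3$ from every point near $(0,W^\sharp)$. By Proposition 2.3, for almost every $W_0$ a silent path leads from $(0,W_0)$ to such a point.

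Apply the same silent flows to $\theta^0=(A_0/V,W_0)$. For large $V$ they exist, and so does the subsequent $h_0$-flow. It ends within $\varepsilon/2$ of $f^\circ$. Its outputs $b_i$ converge uniformly to $\bar f_i$ as $V\to\infty$.

We verify (2). The starting outputs are $p_i=P_i/V$, where $P=A_0\Phi(W_0)$. Suppose that $p_k=b_i(s_V)$ for some $k\ne i$, along a sequence $V\to\infty$. The loss $L_i$ decreases along $b_i$ at a rate bounded away from zero, uniformly in large $V$. Since $L_i(p_i)-L_i(p_k)=O(1/V)$, we have $s_V=O(1/V)$. Hence
$$P_k-P_i=Vs_V\,\bar f_i'(0)+o(1),$$
and so $P_k-P_i\in\mathbb R\bar f_i'(0)$. The map $A_0\mapsto P$ is onto and $K>1$, so this happens only for a null set of $A_0$.

Apply Proposition 2.2 with a sufficiently small tolerance. Since $p_i\to0$, we obtain (a) for large $V$. We also obtain (c) and (d) for the $h$-flow, with strict inequalities. Proposition 2.1 transfers these to the stages and gives (b).

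For Theorem 2.2, omit Proposition 2.4. The $h_0$-flow from a point near $(0,W^\sharp)$ ends near $\theta^\sharp(\tau)$, and the rest of the argument is unchanged. ∎

### A.6 Proof of Proposition 2.5

Write $\theta'=X^1_C$, so that $F'=\Theta^1C$. As long as the smallest singular value of $\Phi$ is at least $c_0\sqrt N/2$, we have $\|C\|=O(\|F'\|/N)$. Since $A'=C\Phi^\top$ and $\|\Phi\|\le\sqrt{nN}$, this gives $\|A\|=O(\ell/\sqrt N)$.

Also $\|W'\|\le\sqrt n\,\|C\|\|A\|$. So $W$, $\Phi$ and $\phi(W;x)$ have total variation $O(\ell^2N^{-3/2})=o(1)$, uniformly in $x$. For large $N$, the singular value bound therefore holds throughout.

Let $P=\Phi\Phi^+$. Then $\|P'\|=O(\|\Phi'\|/\sqrt N)$ and $\|(\Phi^+)'\|=O(\|\Phi'\|/N)$. Since $A'(I-P)=0$, the derivative of $A(I-P)$ is $-AP'$. Hence $\|A(I-P)\|=O(\ell^3N^{-5/2})$.

Now decompose
$$f(\theta;x)=A(I-P)\,\phi(W;x)+F\,\Phi^+\phi(W;x).$$
The first term is $O(\ell^3/N^2)$, because $\|\phi\|\le\sqrt N$. In the second term, $\Phi^+\phi$ differs from its initial value by $O(\ell^2/N^2)$, and $\|F\|=O(\ell)$. ∎
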